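# State Tracking Under a Parallel Scan Needs the Whole Transition Table

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential recurrence tracks an $n$-state automaton with $\log n$ bits. The Neural Finite-State Machine (NFSM) of Brandoit et al. (2026) tracks it under a parallel scan, but each composite is then a transition table of $n\lceil\log n\rceil$ bits. We show that neither depth nor inexact merges can remove this exponential overhead. We consider stacks of scans on the balanced binary tree, with arbitrary merges and arbitrary maps between layers. To follow one of $n$ objects through random swaps, a single layer of $\lceil\log n!\rceil$ bits suffices at every length. If every layer has at most $\log n!-2$ bits, the least total budget for length $L\ge n^{200}$ is $\Theta(n\log L)$, and the lower bound holds even for beating chance. The NFSM budget is therefore optimal up to a factor $1+o(1)$ at every depth. The main tool is a communication theorem: polynomially many players, each sending a constant fraction of its permutation forward over any number of rounds, reveal almost nothing about the product. We also locate the exact threshold between constant and logarithmic depth for every automaton with a neutral letter.

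## 1 Introduction

A *parallel scan* evaluates a recurrence by summarizing blocks of the input and merging the summaries along a tree (Ladner and Fischer, 1980; Blelloch, 1990). Brandoit et al. (2026) treat the size of these summaries, or *composites*, as the budget that an architecture must meet. Their NFSM meets it by storing, for each block, the successor of every state.

They observe that essentially no smaller encoding can name all such tables. That count concerns one layer with an exact merge. A stack need not name any table. One layer could follow a few states, and the next could decide which others to follow. Moreover, floating-point merges are not associative, and some architectures use nonassociative merges deliberately (Yau et al., 2026). The algebraic arguments that govern cascades of monoids do not apply to them.

We ask three questions. (i) Can a stack of small composites replace the table? (ii) What does tracking to length $L$ cost without one? (iii) Which composite size does a given automaton require? The answers are as follows, with logarithms in base $2$.

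1. If every layer has at most $\log n!-2$ bits, a stack of total budget $B$ is at chance beyond length $n^{O(1)}2^{O(B/n)}$ (Section 3). This follows from a theorem on relaying permutations (Section 4).
2. A total budget of $O(n\log L)$ suffices for every $n$-state automaton. With $b\le n^{1-\varepsilon}$ bits per layer, the optimal depth is $\Theta(n\log L/b)$ (Section 5).
3. For a fixed automaton with a neutral letter, the threshold is the order of its largest simple divisor. Below it, $\Theta(\log L)$ layers are needed, whatever the merges (Section 6).

The closest earlier bound is due to Zubić et al. (2026). They show that an $s$-layer state space model composing $s+3$ functions on $n$ points needs composites of $\Omega(n/s^3)$ bits. That bound stays below $n$ and does not grow with the length. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Formalization

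**Automata.** An automaton $(Q,\Sigma,\delta)$ has $n=|Q|$ states, and $\delta_w:Q\to Q$ is the action of a word $w$. Given a start state $q_0$, the target at position $t$ is $\delta_{x_1\cdots x_t}(q_0)$. The *swap task* has $Q=[n]$, start state $1$, and all transpositions as letters. It is the automaton behind tracking one shuffled object.

**Scan stacks.** A *block of height $h$* is an interval $\{j2^h+1,\dots,(j+1)2^h\}$. The binary expansion of $t-1$ splits $\{1,\dots,t-1\}$ into maximal blocks, which we call the *prefix blocks* of $t$.

**Definition 2.1 (Scan stack).** A scan stack with budgets $b_1,\dots,b_s\ge1$ assigns to each layer $\ell$ and block $I$ a composite $\zeta_\ell(I)\in\{0,1\}^{b_\ell}$. The *view* of position $t$ after $\ell$ layers consists of $x_t$ and the composites of its prefix blocks in layers $1,\dots,\ell$. We require that:

- $\zeta_\ell(\{t\})$ is a function of the view of $t$ after $\ell-1$ layers;
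- for a longer block, $\zeta_\ell(I)$ is a function of the layer-$\ell$ composites of its two halves;
- the prediction at $t$ is a function of the view of $t$ after $s$ layers.

All these functions are arbitrary and may depend on the layer and the position. The *total budget* is $B=\sum_\ell b_\ell$.

**What the definition covers.** It includes any stack evaluated by the usual up-sweep and down-sweep on the balanced tree. An NFSM head with $d$ indices has budget $d\lceil\log d\rceil$. An affine recurrence in dimension $d$ with $p$-bit numbers has budget $(d^2+d)p$, with its actual rounding. Parallel heads or channels may be listed as separate layers, so a hypothesis on each $b_\ell$ only constrains the largest head.

## 3 Tracking at every length requires a full table

One layer with $\lceil\log n!\rceil$ bits solves the swap task at every length, by multiplying permutations. Removing three bits from that budget changes the outcome.

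**Theorem 3.1 (Small composites fall to chance).** *Let $n$ be sufficiently large. Consider a scan stack of any depth with $b_\ell\le\log n!-2$ for every $\ell$, and put*
$$L_0=n^{100}\,2^{7600B/n}.$$
*On a uniformly random word of swaps, its prediction at any position $t>L_0$ is correct with probability at most $1/n+2^{-n}$.*

No perturbation is assumed. The theorem concerns the runs that the model actually performs. It extends to randomized stacks by fixing their coins.

**Corollary 3.2 (The NFSM budget is optimal).** *Let $n$ be sufficiently large. Suppose a scan stack exceeds accuracy $1/n+2^{-n}$ at a position $L\ge n^{200}$ of the swap task. Then some layer has more than $\log n!-2$ bits, or*
$$B\ge \frac{n\log L}{15200}.$$
*In particular, $B\ge(1-o(1))\,n\log n$ once $L\ge n^{15200}$.*

Indeed, if no layer is that large, then $L\le L_0$, and taking logarithms gives the bound.

## 4 Short messages cannot relay a permutation

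Cut the input into blocks of equal height. Each block acts as a player, and each layer as a round of communication directed to the right. This is the forward communication model of Zubić et al. (2026).

**Definition 4.1 (Relay protocol).** Players $1,\dots,m$ hold independent, finite-valued data $Z_j$. Each $Z_j$ determines a uniform element $g_j$ of the alternating group $A_n$. In round $r=1,\dots,\tau$, each player sends $c_r\ge1$ bits. They are a function of its own data and of the messages of earlier players in earlier rounds. The *load* is $\beta=\sum_r c_r$, and $P_j=g_j\cdots g_1$.

Write $\|\cdot\|$ for the $\ell^1$ norm and $u$ for the uniform law on $A_n$. The *deviation* of a law $\nu$ is $\|\nu-u\|$.

**Theorem 4.2 (The product stays hidden).** *Suppose $m\ge n^{93}$ and either*

*(i) $\tau=1$ and $\beta\le\log n!-2$, or*

*(ii) $\beta\le(n\log n)/40$, with any number of rounds.*

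*Then the law of $P_m$ given all messages has expected deviation $o(1)$ as $n\to\infty$, uniformly over protocols.*

Part (ii) carries the difficulty. A player may reveal a constant fraction of its table, or several bits of every entry, and choose adaptively what to reveal. No single entry need remain close to uniform.

The proof does not eliminate rounds one at a time. The conditional entropy of $P_j$ is nondecreasing in $j$ at every round. Hence there is a cut after which it barely changes, at all rounds simultaneously. At that cut, the information received so far is nearly invariant under the even permutations of the classes of a partition of $[n]$. The partition is refined over the rounds, but each refinement is determined one round in advance, so its classes cannot be aimed at chosen points. Three applications of this fact show that the partition has a single class.

Theorem 3.1 follows by iteration. Every $\Theta(n\log n)$ bits of total budget multiply the length that can be tracked by at most $n^{O(1)}$.

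## 5 Without a table, $n\log L$ bits suffice

A *copy layer* of budget $b\ge2$ has the composites "keep" and "write $v$", for $v\in\{0,1\}^{b-1}$. Its merge retains the later write. This merge is exact and associative.

**Theorem 5.1 (Pipelined tables).** *Let $2\le b\le n\log n$ and $L\ge n$. Every $n$-state automaton is tracked exactly up to length $L$ by copy layers of budget $b$, with $B=O(n\log n\log L)$. If $b\le n^{1-\varepsilon}$, then $B=O(n\log L/\varepsilon)$.*

The construction streams a table through many consecutive blocks at once. This saves a factor $\log n$ over repeated doubling. With Corollary 3.2, it gives the following.

**Corollary 5.2 (Tight tradeoff).** *Let $n$ be sufficiently large and $L\ge n^{200}$. Among stacks with every $b_\ell\le\log n!-2$, the least total budget that solves the swap task up to length $L$ is $\Theta(n\log L)$. For fixed $\varepsilon>0$ and $2\le b\le n^{1-\varepsilon}$, the least number of $b$-bit layers is $\Theta(n\log L/b)$.*

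## 6 The largest simple divisor sets the threshold

For a fixed automaton we can count composite values exactly, instead of bits. A group *divides* a finite monoid if it is a quotient of one of its subgroups. Here we ask for a correct stack from each start state.

**Theorem 6.1 (Threshold for every automaton).** *Consider an automaton with a letter that acts as the identity. Let $k$ be the largest order of a simple group dividing its transition monoid, with $k=1$ if there is none. Allow the composites of each layer at most $K\ge3$ values.*

*(i) If $K\ge k$, a fixed number of layers tracks the automaton at every length.*

*(ii) If $K<k$, exact tracking up to length $L$ takes $\Theta(\log L)$ layers.*

*The constants depend only on the automaton.*

Part (i) is a direct consequence of Krohn and Rhodes (1965). Part (ii) shows that simple groups remain indecomposable when associativity is dropped. For the word problem of the Mathieu group $M_{11}$, for example, $7920$ values suffice at constant depth and $7919$ do not.

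## 7 Discussion

The table of the NFSM is a cost of the scan itself. A tree-scanned model that tracks $n$ shuffled objects at every length must contain one head of essentially that size. Smaller heads buy only a finite horizon, which doubles with every $\Theta(n)$ bits of total budget.

The results have three limits. The constants are not optimized, and the bounds are not meant to predict experimental failing lengths. The lower bounds use the balanced tree, so they do not cover sequential evaluation or scans with more connections, such as Hillis–Steele. Finally, for $n^{1-\varepsilon}<b\le\log n!-2$, our bounds on the depth differ by a factor of up to $O(\log n)$.

## A Related work

**Limits of scan-based models.** Brandoit et al. (2026) rule out affine stacks under worst-case perturbations. Merrill et al. (2024) obtain limits conditional on $\mathsf{TC}^0\ne\mathsf{NC}^1$. Nowak et al. (2026) describe sequentially evaluated finite-precision stacks as wreath products. When each layer's composites form a monoid, the need for a large layer at unbounded length already follows from Krohn–Rhodes theory. The new points here are arbitrary merges, failure at chance level after a quantified length, and the tight tradeoff.

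**Communication bounds.** Zubić et al. (2026) reduce stacks to pointer chasing (Nisan and Wigderson, 1993; Mao et al., 2025). Their bound applies with very few blocks, and ours needs polynomially many. In exchange, Theorem 4.2 hides the entire product against $\Theta(n\log n)$ bits per player, which allows the argument to recur up the tree. Gowers and Viola (2019) study the communication complexity of interleaved group products. Assadi and Sundaresan (2023) hide permutations from multi-pass streaming algorithms, also using products to amplify near-uniformity.

**Borrowed techniques.** Step 3 of Lemma B.3 uses Bochert's (1889) argument, applied to sets as in Helfgott and Seress (2014). Deriving near-invariance from a small entropy increment is familiar from Kaimanovich and Vershik (1983). Lemma B.2 is a standard comparison argument in the style of Diaconis and Saloff-Coste (1993).

## B Proofs of theorems and lemmas

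Throughout B.1–B.4, $n$ is sufficiently large, and every $o(1)$ depends on $n$ alone. We write $g\nu$ for the left translate of a law $\nu$, and $*$ for convolution.

### B.1 Preliminaries

**Lemma B.1 (Locality).** *Let $I_1,I_2,\dots$ be the blocks of height $h$. The view of $t\in I_j$ after $\ell$ layers is a function of the letters of $I_j$ up to $t$ and of the composites of $I_1,\dots,I_{j-1}$ in layers at most $\ell$. Consequently, $\zeta_\ell(I_j)$ is a function of the letters of $I_j$ and of those composites in layers below $\ell$.*

*Proof.* Every prefix block of $t$ either lies in $I_j$ or is a union of earlier blocks $I_{j'}$. In the second case, its composite is a function of theirs. Both claims follow by induction on $\ell$. ∎

We use four elementary facts.

**(F1) Rectangles.** Fix the messages of players $1,\dots,i$ in rounds at most $r$. The data producing them form a product set $Y_1\times\dots\times Y_i$. Each $Y_j$ is determined by the messages of player $j$ in rounds at most $r$ and those of earlier players in rounds below $r$. So the data are conditionally independent, and the messages of later players in these rounds do not change the conditional law of the first $i$.

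**(F2) Restarting.** Once the data of the first $i$ players are fixed, the next $w$ players form a relay protocol with the same load.

**(F3) Twins.** Given all messages, resample each $Z_j$ independently from its conditional law. Call the result the *twin* $Z_j'$, with group element $g_j'$. Fix the data and twins of the players before $j$. For any sets $W_g\subseteq A_n$ of size at most $k$,
$$\Pr[g_j'\in W_{g_j}]\le 2^\beta k/|A_n|.$$
Indeed, if $y$ ranges over the possible message sequences of player $j$, this probability is $\sum_y\sum_g\Pr[g_j=g\mid y]\Pr[y,\ g_j\in W_g]$. The last factor is at most $k/|A_n|$.

**(F4) Deviation.** For laws on $A_n$, we have $\mu*\nu-u=(\mu-u)*(\nu-u)=\mu*(\nu-u)$. So the deviation of $\mu*\nu$ is at most the product of the two deviations, and at most that of $\nu$. By convexity, conditioning on less cannot increase the expected deviation.

We also use that two permutations whose supports share exactly one point have a $3$-cycle as commutator, and that an even permutation of $k$ points is a product of at most $k$ $3$-cycles.

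### B.2 One round

**Lemma B.2 (Contraction).** *Let $f:S_n\to\mathbb R$ sum to zero on each coset of $A_n$. Let $\sigma\in A_n$ be random, with a law invariant under conjugation by $A_n$ and $\Pr[\sigma=1]\le1/2$. Then*
$$\mathbb E\langle f,\sigma f\rangle\le\Big(1-\frac1{32n^2}\Big)\|f\|_2^2 .$$

*Proof.* Put $\lambda(\alpha)^2=\mathbb E_g\|g\alpha g^{-1}f-f\|_2^2$, with $g$ uniform in $A_n$. The function $\lambda$ is subadditive and invariant under conjugation and inversion. The mean of $\lambda^2$ over $A_n$ is $2\|f\|_2^2$.

Let $\alpha\ne1$. Its commutator with a suitable $3$-cycle is nontrivial and moves at most six points. A second commutator, with a $3$-cycle meeting that support once, is a $3$-cycle. So a $3$-cycle is a product of four conjugates of $\alpha^{\pm1}$. All $3$-cycles are conjugate, so $\lambda\le4n\lambda(\alpha)$ on all of $A_n$. This gives $\lambda(\alpha)^2\ge\|f\|_2^2/(8n^2)$.

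Finally, $\mathbb E\langle f,\sigma f\rangle=\|f\|_2^2-\frac12\mathbb E\lambda(\sigma)^2$. ∎

*Proof of Theorem 4.2(i).* Let $\mu_j$ be the law of $g_j$ given its message. These random laws are independent. By Jensen's inequality,
$$\mathbb E\|\mu_2*\mu_1*f\|_2^2\le\mathbb E\|\mu_2*(g_1f)\|_2^2=\mathbb E\langle f,\,g_1^{-1}g_2^{-1}g_2'g_1f\rangle .$$
By (F3), $\Pr[g_2'=g_2]\le1/2$, so Lemma B.2 applies. Iterate over pairs of players, starting from $f=\mathbf 1_{\{1\}}-u$. Since $\|\cdot\|\le\sqrt{n!}\,\|\cdot\|_2$, the expected deviation is $o(1)$ already for $m\ge n^4$. ∎

### B.3 Many rounds

All protocols in this subsection have load at most $(n\log n)/40$, so $\tau\le n^2$. The *twin difference* of a run of consecutive players is $g^{-1}g'$, where $g$ is the product of their elements and $g'$ the product of their twins.

For a partition $\Pi$ of $[n]$, let $\mathrm{Alt}(\Pi)$ be the product of the alternating groups of its classes. A *majority class* has more than $n/2$ points. We write $\sigma\Pi=\Pi$ when $\sigma$ permutes the classes.

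**Lemma B.3 (A stationary cut).** *Consider a protocol with at least $n^{31}w$ players. There are an index $i\ge1$ with $i+w\le n^{31}w$, and a random partition $\Pi$ with no class of size two, determined by the messages of the first $i$ players, with the following properties. Let $P=P_i$, let $\nu$ be its law given those messages, and let $\sigma$ be the twin difference of players $i+1,\dots,i+w$.*

*(a) With probability $1-o(1)$, $\Pi$ has at most $n/10$ singletons and $\sigma\Pi=\Pi$.*

*(b) $\mathbb E\max_{\alpha\in\mathrm{Alt}(\Pi)}\|\alpha\nu-\nu\|=o(1)$.*

*(c) There is a random $U\in A_n$, whose law has deviation $o(1)$, that maps every class of $P^{-1}\Pi$ to an interval. A majority class, if there is one, is mapped to an initial interval.*

*Proof.* **Step 1: choosing the cut.** Let $M_{j,r}$ be the messages of the first $j$ players in rounds at most $r$. Put
$$H_j=\sum_{r=1}^\tau H(P_j\mid M_{j,r})\in[0,n^4].$$
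By telescoping, some $i\in\{w,2w,\dots,n^{30}w\}$ has $H_{i+w}-H_i\le n^{-26}$.

Write $M_r=M_{i,r}$, and let $\nu_r$ be the law of $P$ given $M_r$. Thus $\nu_0=u$ and $\nu_\tau=\nu$. Let $g=g_{i+w}\cdots g_{i+1}$, and let $\mu_r$ be its law given $M_{i+w,r}$. By (F1), $g$ and $P$ are independent given $M_{i+w,r}$, and $P$ still has law $\nu_r$. Therefore
$$H(P_{i+w}\mid M_{i+w,r})-H(P\mid M_r)=I(g;gP\mid M_{i+w,r})=\mathbb E\,\mathrm{KL}(g\nu_r\,\|\,\mu_r*\nu_r).$$
Pinsker's inequality and Cauchy–Schwarz give
$$\sum_r\mathbb E\|g\nu_r-\mu_r*\nu_r\|\le\sqrt{2\tau n^{-26}}\le\sqrt2\,n^{-12}.\tag{1}$$

**Step 2: a length function known one round in advance.** For fixed $\alpha\in A_n$, define
$$D_r(\alpha)=\sum_{r'=1}^{r}\mathbb E\big[\,\|\alpha\nu_{r'}-\nu_{r'}\|\ \big|\ M_{r'-1}\big],\qquad D=D_\tau .$$
The function $D_r$ is determined by $M_{r-1}$ and is nondecreasing in $r$. It satisfies $D_r(\alpha^{-1})=D_r(\alpha)$ and $D_r(\alpha\alpha')\le D_r(\alpha)+D_r(\alpha')$. We claim that
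$$\mathbb E\,D(\sigma)\le3n^{-12}.\tag{2}$$

Let $Z$ be the data of players $i+1,\dots,i+w$. A value $z$ of $Z$, together with $M_{r-1}$, determines their messages up to round $r$. By (F1), it also determines $\mu_r$. Holding $z$ fixed, put
$$e_r(z)=\mathbb E\big[\,\|g(z)\nu_r-\mu_r*\nu_r\|\ \big|\ M_{r-1}\big].$$
Since $Z$ is independent of the first $i$ players, $\mathbb E\,e_r(Z)$ is the $r$-th term of (1). The twin $Z'$ has the same joint law with $M_\tau$ as $Z$, and it yields the same $\mu_r$. By the triangle inequality, the $r$-th term of $D(\sigma)$ is at most $e_r(Z)+e_r(Z')$. Summing proves (2).

**Step 3: the partition, and (a).** Let $\Pi_r(\theta)$ be the finest partition in which the support of every $3$-cycle $c$ with $D_r(c)\le\theta$ lies in one class. It has no class of size two.

Put $\epsilon=n^{-10}$. As $\theta$ increases, $\Pi_\tau(\theta)$ coarsens, so it changes fewer than $n$ times. Hence there is a deterministic $\theta\in\{j\epsilon:n^2\le j<2n^2\}$ with
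$$\Pr[\Pi_\tau(\theta)\ne\Pi_\tau(\theta+\epsilon)]\le1/n .$$
Set $\Pi_r=\Pi_r(\theta)$ and $\Pi=\Pi_\tau$.

By (2), $D(\sigma)\le\epsilon/2$ with probability $1-o(1)$. In that case, $D(c)\le\theta$ implies $D(\sigma c\sigma^{-1})\le\theta+\epsilon$. So, with probability $1-o(1)$, $\sigma$ maps each class of $\Pi$ into a class of $\Pi$. As $\sigma$ is a bijection, this means $\sigma\Pi=\Pi$.

Now fix the data of the first $i$ players, and suppose that the set $S$ of singletons of $\Pi$ has more than $n/10$ points. Let $W=\{\alpha:D(\alpha)\le\theta/8\}$, and let $V$ consist of the elements of $W^{-1}W$ supported in $S$. A commutator of two elements of $V$ has $D\le\theta$ and is supported in $S$. It therefore cannot be a $3$-cycle.

Let $\Delta\subseteq S$ be a smallest set that no nonidentity element of $V$ fixes pointwise. Suppose $|\Delta|>|S|/2$. Then $S\setminus\Delta$ is smaller than $\Delta$, so some $\alpha\in V\setminus\{1\}$ is supported in $\Delta$. Choose a point $y$ moved by $\alpha$. By minimality, some $\alpha'\in V\setminus\{1\}$ fixes $\Delta\setminus\{y\}$, and it must move $y$. The two supports share only $y$, so the commutator is a $3$-cycle, a contradiction.

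Thus $|S\setminus\Delta|\ge n/20$. Two elements of $W$ that agree outside $S\setminus\Delta$ are equal, by the choice of $\Delta$. Hence $|W|\le n!/\lceil n/20\rceil!$.

Also fix the data and twins of players $i+1,\dots,i+w-1$, and apply (F3) to player $i+w$. The conditional probability of $\sigma\in W$ is at most
$$2^{\beta+1}/\lceil n/20\rceil!=o(1).$$
But $\sigma\in W$ with overall probability $1-o(1)$, because $\epsilon/2\le\theta/8$. So $\Pr[|S|>n/10]=o(1)$, which proves (a).

**Step 4: invariance, and (b).** Call a $3$-cycle $c$ *cheap* at round $r$ if $D_r(c)\le\theta$. The cheap cycles inside a nonsingleton class of $\Pi_r$ have connected supports, so they generate its alternating group. That group is transitive on the three-point subsets of the class. Any $3$-cycle in the class is therefore conjugate to a cheap one by a product of at most $\binom n3$ cheap cycles. It follows that every element of $\mathrm{Alt}(\Pi_r)$ is a product of at most $n^4$ cheap cycles.

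Let $R_r=\max_{\alpha\in\mathrm{Alt}(\Pi_r)}\|\alpha\nu_r-\nu_r\|$, so that $R_0=0$. Cheapness at round $r$ is determined by $M_{r-1}$. Summing over all $3$-cycles $c$, we obtain
$$
\begin{aligned}
\mathbb E\sum_rR_r&\le n^4\sum_c\mathbb E\sum_r\mathbf 1[D_r(c)\le\theta]\,\|c\nu_r-\nu_r\|\\
&=n^4\sum_c\mathbb E\sum_r\mathbf 1[D_r(c)\le\theta]\,\big(D_r(c)-D_{r-1}(c)\big)\ \le\ n^7\theta\ \le\ 2/n .
\end{aligned}\tag{3}
$$
The term $r=\tau$ gives (b).

**Step 5: relabeling, and (c).** We have $\Pi_0=\{[n]\}$. Each $\Pi_{r+1}$ refines $\Pi_r$ and is determined by $M_r$.

Put $\gamma_{-1}=1$. For $r=0,\dots,\tau-1$, we choose $\alpha_r\in\mathrm{Alt}(\Pi_r)$, determined by $M_r$, and put $\gamma_r=\gamma_{r-1}\alpha_r$. Inductively, $\gamma_{r-1}$ maps each class of $\Pi_r$ to an interval. Choose $\alpha_r$ on that class so that $\gamma_r$ lists its subclasses in $\Pi_{r+1}$ consecutively, largest first. If the permutation needed is odd, exchange two points of one subclass, or two subclasses when all are singletons. Then $\gamma_r$ maps the classes of $\Pi_{r+1}$ to intervals, with any majority class first.

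Given $M_r$, the laws of $\gamma_rP$ and $\gamma_{r-1}P$ differ by $\|\alpha_r\nu_r-\nu_r\|\le R_r$. Since $P$ is uniform, (3) shows that $U=\gamma_{\tau-1}P$ satisfies (c). ∎

*Proof of Theorem 4.2(ii).* Say that $w$ *disperses* a partition $\Lambda$ if
$$\Pr[P_m\Lambda=P_m'\Lambda]\le19/20$$
in every protocol with $m\ge w$ players, where $P_m'$ is the product of the twins. Call $\Lambda$ *admissible* if it has at least two classes and at most $n/10$ singletons. We make two observations about Lemma B.3.

**(A)** *If $w$ disperses every partition in a family $\mathcal C$, then $\Pr[\Pi\in\mathcal C]=o(1)$.*

Fixing the first $i$ players fixes $\Pi$. By (F2), $\Pr[\sigma\Pi\ne\Pi]\ge\Pr[\Pi\in\mathcal C]/20$. Now apply (a).

For the second observation, call two points *linked* if they share a class of $\Lambda$ or are both singletons of $\Lambda$. Let $E$ be the event that any two points sharing a class of $P^{-1}\Pi$ are linked.

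**(B)** *If $\Pr[E]\le5/6+o(1)$ for every protocol, then $n^{31}w$ disperses $\Lambda$.*

Suppose a $3$-cycle $c$ satisfies $c\Lambda=\Lambda$. A nonsingleton class that meets its support also meets its own image under $c$. That class is then invariant and contains the support. So the points moved by $c$ are pairwise linked. Since $\Pi$ has no class of size two, the failure of $E$ implies that some element of $\mathrm{Alt}(\Pi)$ moves $P\Lambda$.

By (b), replacing the twin product $P'$ by $\alpha P'$, with $\alpha$ uniform in $\mathrm{Alt}(\Pi)$, changes probabilities by $o(1)$. When $E$ fails, at most half of these $\alpha$ satisfy $\alpha P'\Lambda=P\Lambda$. Hence
$$\Pr[P\Lambda=P'\Lambda]\le\tfrac12+\tfrac12\Pr[E]+o(1)\le19/20 .$$

Later players cannot increase this probability. Fix all messages and the data and twins of the later players, and let $p$ be the conditional law of $P\Lambda$. The event $P_m\Lambda=P_m'\Lambda$ then has probability $\sum_{\Lambda'}p(\Lambda')p(\rho\Lambda')$ for a fixed permutation $\rho$. By Cauchy–Schwarz, this is at most $\sum_{\Lambda'} p(\Lambda')^2$. This proves (B).

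We now apply Lemma B.3 three times.

*First, take $w=1$.* Let $\Lambda$ be admissible with no majority class. A uniform pair of distinct points is linked with probability at most $1/2$. List the points as $U^{-1}(1),\dots,U^{-1}(n)$. By (c), the expected number of linked consecutive pairs is at most $(1/2+o(1))n$.

By (a), with probability $1-o(1)$, $\Pi$ has at most $0.1n+0.9n/3=0.4n$ classes. Then at least $0.6n$ consecutive pairs share a class of $P^{-1}\Pi$, and on $E$ they are all linked. Markov's inequality gives $\Pr[E]\le5/6+o(1)$. By (B), $n^{31}$ disperses $\Lambda$.

*Second, take $w=n^{31}$.* By (A) and (a), $\Pi$ has a majority class with probability $1-o(1)$. Let $\Lambda$ be admissible with a majority class $C$, and fix $z\notin C$. By (c), $z$ lies in the majority class of $P^{-1}\Pi$ with probability at least $1/2-o(1)$. That class meets $C$, and $z$ is linked to no point of $C$. So $\Pr[E]\le1/2+o(1)$. By (B) and the first application, $n^{62}$ disperses every admissible partition.

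*Third, take $w=n^{62}$.* By (A) and (a), $\Pi=\{[n]\}$ with probability $1-o(1)$. On that event, $u$ is the average of $\alpha\nu$ over $\alpha\in\mathrm{Alt}(\Pi)$. So (b) gives $\mathbb E\|\nu-u\|=o(1)$, at an index $i\le n^{93}$. By (F1) and (F4), the same holds for $P_m$. ∎

### B.4 From protocols to stacks

*Proof of Theorem 3.1.* All blocks considered have even length, so their products lie in $A_n$. The *$\ell$-record* of a block is the list of its composites in layers at most $\ell$. By Lemma B.1, the records of the blocks of any one height satisfy (F1) and (F2).

**Amplification.** Consider $k$ consecutive runs of blocks of one height. Suppose that each run, for every fixed word to its left, has a product with expected deviation at most $\eta$ given the run's records. Then their concatenation has expected deviation at most $\eta^k$ given all their records, for every fixed word to its left.

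Indeed, by (F1) and (F4), its deviation is at most the product of the $k$ deviations. The first $k-1$ factors are determined by the word preceding the last run. Take expectations over the runs from right to left.

**The invariant.** Say that height $h$ *hides* $\ell$ layers if the following holds for every block of height $h$ and every fixed word to its left: given the block's $\ell$-record, its product has expected deviation at most $2^{-n}$.

For the base case, let $\kappa$ be the uniform law on transpositions. We have $\|\kappa*f\|_2^2=\mathbb E\langle f,xx'f\rangle$ for independent $x,x'\sim\kappa$, so Lemma B.2 applies at every letter. The product of $2^h\ge n^4$ swaps therefore has deviation at most $\sqrt{n!}\,e^{-n^2/64}\le2^{-n}$. Thus some height with $2^h\le2n^4$ hides zero layers.

**One phase.** Suppose that $h$ hides $\ell$ layers. Suppose also that layers $\ell+1,\dots,\ell'$ either have total budget at most $(n\log n)/40$ or consist of a single layer. Let $m$ be the least power of two that is at least $n^{93}$.

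Take $m$ consecutive blocks of height $h$, fix the word to their left, and condition on their $\ell$-records. Their contents are then independent. Their products $p_j$ have laws $\mu_j$ with $\mathbb E\|\mu_j-u\|\le2^{-n}$.

Independently for each $j$, couple $p_j$ with a uniform $g_j\in A_n$ so that $\Pr[p_j\ne g_j]\le\|\mu_j-u\|$. Give player $j$ the letters of its block together with $g_j$. By Lemma B.1, the composites in layers $\ell+1,\dots,\ell'$ form a relay protocol. Theorem 4.2 and the coupling show that, given the $\ell'$-records, $p_m\cdots p_1$ has expected deviation at most
$$o(1)+2m2^{-n}\le1/2 .$$

Amplify over $k$ such runs, where $k$ is the least power of two that is at least $n$. The record of a block of length $mk2^h$ is a function of the records of its height-$h$ sub-blocks. By (F4), height $h+\log(mk)$ hides $\ell'$ layers. Moreover, $mk\le n^{95}$.

**All layers.** Group the layers greedily into phases of the above kind. Any two consecutive phases have total budget above $(n\log n)/40$, so there are at most $80B/(n\log n)+1$ phases. Some height $h$ therefore hides all $s$ layers, with
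$$2^h\le2n^4\cdot n^{95(80B/(n\log n)+1)}\le L_0 .$$

Let $t>L_0$, and let $k\ge1$ be the number of height-$h$ blocks that end before $t$. By Lemma B.1, the prediction is a function of their records and of the subsequent letters up to $t$. Those letters are independent of the $k$ blocks. By amplification, the product of the $k$ blocks has expected deviation at most $2^{-nk}$ given this information. The target is the image of $1$ under that product, followed by a known permutation. It is therefore guessed with probability at most $1/n+2^{-nk}$. ∎

### B.5 The construction

*Proof of Theorem 5.1.* After a copy layer, each position knows the last value written strictly before it.

Put $\lambda=\lceil\log n\rceil$, $p=\lceil b/\lambda\rceil\le n$ and $R=\max(2,\lceil n/p\rceil)$. A *packet* is a list of $p$ states, so a table fits in $R$ packets, and $Rp\le2n$. In one *step*, each position of a designated *active* set sends a packet to the next active position. A step takes $\lceil p\lambda/(b-1)\rceil$ copy layers, of total budget at most $3p\lambda$. Hence $O(R)$ steps cost $O(n\lambda)$ bits.

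**Going up.** At level $j$, the active positions are the multiples of $R^j$. Each knows the table of the $R^j$ letters ending there, which is immediate for $j=0$. Split them into consecutive groups of $R$.

The first member of each group sends its table, one packet per step. Every later member applies its own table to each entry it receives, and forwards the resulting packet in the next step. After $2R$ steps, the last member knows the table of all $R^{j+1}$ letters. Continue up to the first level $J$ with $R^J>L$.

**Going down.** Suppose that every multiple of $R^{j+1}$ up to $L$ knows its true state. This is vacuous for $j=J-1$, and the start state is known to all. Activate the multiples of $R^j$. At each step, an active position that knows its state sends it to the next, which applies its level-$j$ table. After $R$ steps, every active position knows its state. At level $0$, every position does.

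The total budget is $O(n\lambda(1+\log L/\log R))$. This is $O(n\log n\log L)$, since $R\ge2$. If $b\le n^{1-\varepsilon}$, then $R\ge n^\varepsilon$, and the total is $O(n\log L/\varepsilon)$. ∎

### B.6 The threshold

*Proof of Theorem 6.1.* The Krohn–Rhodes theorem states that an automaton is simulated by a cascade of flip-flops and of simple groups dividing its transition monoid. The input of each component is a function of the letter and of the previous states of the earlier components. Scan each component in its own layer, using exact composites. A flip-flop needs three values, and a group needs as many as its order. This proves (i).

The upper bound in (ii) is Theorem 5.1 with $b=2$, whose composites take three values.

For the lower bound, concatenate the stacks for the $n$ start states. This multiplies the depth by $n$ and gives a stack, with $s$ layers say, that computes $\delta_{x_1\cdots x_t}$. Let $\varphi:\Gamma\to G$ map a subgroup of the transition monoid onto a simple group of order $k>K$.

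Say that height $h$ *covers* $\ell$ layers if the following holds for every block of height $h$ and every fixed word to its left. There is a family of fillings of the block that share one $\ell$-record, act as elements of $\Gamma$, and have $\varphi$-images exhausting $G$. Padding with the neutral letter shows that some height $h_0$ covers zero layers.

Suppose that $h$ covers $\ell$ layers, and put $r=\lceil\log(2k)\rceil$. Take a block of height $h+r$ and a fixed word to its left. Choose families for its height-$h$ sub-blocks from left to right. By Lemma B.1, the $(\ell+1)$-record of a sub-block depends on the earlier sub-blocks only through their $\ell$-records, which are now fixed. So each family is valid for all earlier choices, and on it the layer-$(\ell+1)$ composite depends only on the filling itself.

Process the sub-blocks in pairs. Let $X\subseteq G$ be the set of products obtainable so far, starting from $X=\{1\}$. Since $K<k$, the second sub-block of the next pair has two fillings with the same layer-$(\ell+1)$ composite and distinct images $a,a'$. Keep both.

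In the first sub-block of the pair, keep a single filling, with image $g$. If $X\ne G$, we can choose $g$ with $agX\ne a'gX$. Otherwise $X$ would be invariant under every conjugate of $a^{-1}a'$, and these conjugates generate $G$. The new set $agX\cup a'gX$ is then strictly larger than $X$.

After $k$ pairs, the products exhaust $G$, while all $(\ell+1)$-records remain constant. So height $h+r$ covers $\ell+1$ layers.

By induction, the first block of height $h_0+rs$ has two fillings with different actions and identical records in all layers. Append the neutral letter to both. The last position has the same view in the two words, so the stack errs on one of them. Hence $L\le2^{h_0+rs}$, and $s=\Omega(\log L)$. ∎
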